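# The minimax rate for the dimension reduction space of a non-linear autoregression

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how quickly the effective dimension reduction space of a non-linear autoregression can be estimated. The series is stable and of fixed order $p$. Its conditional mean depends on $D<p$ linear indices through a non-degenerate link with $s>1$ derivatives, and its innovations are independent and identically distributed with a smooth, positive, rapidly decreasing density. Nothing is assumed about the stationary density. We construct an estimator whose error is of order $n^{-\min\{1/2,\,4s/(4s+D-1)\}}$, up to logarithms, uniformly over all index spaces. For Gaussian innovations we prove that no estimator has a better exponent. Root $n$ estimation is therefore possible if $D<4s+1$ and is not uniformly possible if $D>4s+1$. The local difficulty depends on the *overlap* $r$ of the index space, which is the largest dimension in which it meets a lagged copy of itself. The lower bound holds near every space with $r$ in place of $D-1$, and it is attained whenever $r\ge 2D/3$ or $D\le 6s$.

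*Keywords*: Central mean subspace; Dimension reduction; Higher order influence function; Minimax rate; Multi-index model; Non-linear time series

## 1. Introduction

Let $\{y_t\}$ be a stationary real-valued series, observed for $1-p\le t\le n$, and put $X_t=(y_{t-1},\dots,y_{t-p})^{\mathrm T}$. We study the model

$$y_t=g(B_0^{\mathrm T}X_t)+\varepsilon_t. \tag{1.1}$$

The link $g$ is unknown, $B_0$ is a $p\times D$ matrix with orthonormal columns, $1\le D<p$, and the innovations are independent and identically distributed. The column space $S$ of $B_0$ is known as the effective dimension reduction (EDR) space (Li, 1991) or the central mean subspace (Cook and Li, 2002). We measure error by $m(S,S')=\|\Pi_S-\Pi_{S'}\|$, where $\Pi_S$ is the orthogonal projection on $S$.

Xia *et al.* (2002) designed minimum average variance estimation (MAVE) partly for this model, since the symmetry that supports inverse regression is seldom present in time series. Their central finding was that $S$ can be estimated more quickly than $g$. They assumed three derivatives of the link and four of the covariate density, and in their reply to the discussion they gave the error as $O_P\{h^3+\log(n)/nh^{D+1}+n^{-1/2}\}$. For $D\ge2$ and the best bandwidth $h$, this is $n^{-3/(D+4)}$ up to a logarithm.

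Later work has improved on this in other settings.

(a) For independent data, Xia (2007) obtained root $n$ normality when $D\le3$, and Ma and Zhu (2014) found the efficiency bound.

(b) For a fixed design and a twice differentiable link, Dalalyan *et al.* (2008), building on Hristache *et al.* (2001), reached the root $n$ rate for $D\le4$ and the rate $n^{-2/D}$ beyond, both up to logarithms.

(c) Larger $D$ can be handled by assuming more derivatives of the link and the design, or by assuming a known design density (Yuan *et al.*, 2023).

For time series, Park *et al.* (2009, 2010) developed consistent estimators. We know of no result that identifies the best possible rate in model (1.1).

The special feature of an autoregression is that the link generates the design. The design inherits the roughness of $g$, so its smoothness cannot be postulated separately. We shall show, however, that the leading roughness is confined to linear combinations that serve as indices at two different times. The largest number of independent such combinations at a single time separation is the overlap $r(S)$, and it never exceeds $D-1$.

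Write

$$\rho(d)=\min\Big\{\frac12,\ \frac{4s}{4s+d}\Big\}.$$

We assume a stable model, a smooth positive innovation density and a non-degenerate link of smoothness $s>1$; the precise conditions are in Appendix A.1. We prove the following, the lower bounds being for Gaussian innovations.

(i) The minimax exponent over all EDR spaces is $\rho(D-1)$.

(ii) In a neighbourhood of any space $S_0$, no estimator has an exponent above $\rho\{r(S_0)\}$.

(iii) This local exponent is attained if $r(S_0)\ge2D/3$ or if $D\le6s$.

For a twice differentiable link, the root $n$ rate thus extends to $D=8$, and to $D=9$ up to logarithms. It fails from $D=10$ onwards.

Section 2 constructs the estimator. Section 3 gives the lower bound and the resulting exact exponents. Section 4 relates our arguments to earlier ones, Section 5 contains examples and Section 6 lists what remains open. All proofs are in Appendix A.

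## 2. Estimation of the effective dimension reduction space

### 2.1. The overlap of a space

Regard a vector in $\mathbb R^p$ as a sequence that vanishes after its $p$th term. Let $e_1,e_2,\dots$ be the co-ordinate vectors and let $Le_i=e_{i+1}$. If $\beta$ and $L^j\beta$ both lie in $\mathbb R^p$, then $(L^j\beta)^{\mathrm T}X_t=\beta^{\mathrm T}X_{t-j}$. We define

$$r(S)=\max_{j\ge1}\dim(S\cap L^jS).$$

Only $j<p$ can contribute.

*Lemma 1.* Every $D$-dimensional $S\subset\mathbb R^p$ satisfies $\max(2D-p-1,0)\le r(S)\le D-1$. The upper value is attained by the span of $e_1,\dots,e_D$. The lower value is attained outside a proper algebraic subset of the Grassmannian. Every $S_0$ has a neighbourhood on which $r(S)\le r(S_0)$.

For the rest of this section, $r\le D-1$ is a given upper bound on the overlap and

$$d=\max(r,\,2D/3).$$

The choice $r=D-1$ is always valid.

### 2.2. An estimating equation and its bias

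Let $(X,y)$ have the law of $(X_t,y_t)$ and write $\tilde g(x)=g(B_0^{\mathrm T}x)$. Let $(A,A_\perp)$ be an orthogonal matrix whose first $D$ columns $A$ span a space close to $S$. Put $U=A^{\mathrm T}X$, $V=A_\perp^{\mathrm T}X$ and $G(u)=\tilde g(Au)$. Then $S$ is spanned by $A+A_\perp\Theta$ for a small matrix $\Theta$, and

$$\tilde g(X)=G(U+\Theta^{\mathrm T}V). \tag{2.1}$$

Hence $\operatorname{cov}(V,y|U)\approx\Sigma(U)\Theta\nabla G(U)$, where $\Sigma(u)=\operatorname{var}(V|U=u)$. We estimate $\Theta$ from this relationship.

Fix $R\ge2$ and two smooth radial functions with values in $[0,1]$. The weight $w$ equals 1 on $|u|\le1$ and vanishes for $|u|\ge R$. The cut-off $\chi$ equals 1 on $|u|\le R$ and vanishes for $|u|\ge R+1$.

Let $f_1$ be the density of $U$. For $q$ equal to $y$ or to a co-ordinate of $V$, let $f_q(u)=E(q|U=u)f_1(u)$. Given pilot estimates $\hat f_q$ of $\chi f_q$ and $\hat\psi$ of $\nabla G$, put

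$$\hat\mu=\hat f_V/\hat f_1,\qquad \hat G=\hat f_y/\hat f_1,\qquad F_q=\chi f_q-\hat f_q .$$

With the pilots held fixed, conditioning on $U$ gives

$$E\{w\,(V-\hat\mu)(y-\hat G)\hat\psi^{\mathrm T}\}=E\{w\operatorname{cov}(V,y|U)\hat\psi^{\mathrm T}\}+\Xi, \tag{2.2}$$

where, provided that $|F_1|<\hat f_1$ on the support of $w$,

$$\Xi=\int w\,(F_V-\hat\mu F_1)(F_y-\hat GF_1)\sum_{l\ge0}\frac{(-F_1)^l}{\hat f_1^{\,l+1}}\ \hat\psi^{\mathrm T}\,\mathrm du . \tag{2.3}$$

We shall use rather crude pilots and then estimate the bias $\Xi$. Retain the terms with $l<J$, for a fixed $J$, and multiply out. Each entry becomes a finite sum of integrals

$$T=\int\Psi\,F_{q_0}F_{q_1}\cdots F_{q_k}\,\mathrm du,\qquad 1\le k\le J, \tag{2.4}$$

in which $\Psi$ is known and only $q_0$ can equal $y$.

### 2.3. Frequency blocks adapted to the lags

We treat functions supported in $|u|\le R+1$ as functions on a torus of side $2R+4$, with frequencies $\xi$ in the dual lattice. Let $\varphi$ be smooth, equal to 1 on $[0,1]$ and equal to 0 on $[2,\infty)$. Let $P_\lambda$ be the operator that multiplies Fourier coefficients by $\varphi(|\xi|/\lambda)$.

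For a sequence $b$, write $b^{(j)}=(b_{j+1},\dots,b_{j+p})^{\mathrm T}$. For $1\le j<p$ consider the linear map

$$b\mapsto A^{\mathrm T}b^{(0)}\qquad\text{on}\quad\{b\in\mathbb R^{2p}:A^{\mathrm T}b^{(j)}=0\}. \tag{2.5}$$

Let $E_j\subset\mathbb R^D$ be spanned by its first $D-r$ left singular vectors. Along $E_j$, the present indices can be moved while those of $j$ steps earlier stay fixed. Let $P^{(j)}_\nu$ have the multiplier $\varphi(|\Pi_{E_j}\xi|/\nu)$, and put

$$Q_\nu=I-\prod_{j=1}^{p-1}\big(I-P_\nu^{(j)}\big).$$

For $\lambda,\nu\in\{1,2,4,\dots\}$ define

$$\Delta_\lambda=P_\lambda-P_{\lambda/2},\qquad\Delta'_\nu=Q_\nu-Q_{\nu/2},$$

with the convention $P_{1/2}=Q_{1/2}=0$.

### 2.4. Algorithm and rate of consistency

Put

$$a=\min(s-1,1),\quad N=\lfloor n/\log^3(n)\rfloor,\quad \ell=N^{1/(4p+4s)},\quad \gamma=\ell^{-a},\quad \Lambda=N^{4/(4s+d)},$$

and fix an integer $J>8(p+s)/a^2$.

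From the start of the series, retain every $\lceil\log^2(n)\rceil$th pair $(X_t,y_t)$ until there are enough to form the fixed number of batches of size $N$ that are needed below. This uses $O\{n/\log(n)\}$ time points. After one further gap, the rest of the series is the *main block*. For a batch, let $\mathbb F_q$ be the measure that places mass $N^{-1}\chi(U_t)q_t$ at each $U_t$.

*Step 1* (initial value): take $U=X$, with $\chi$ and the torus in $p$ dimensions. From one batch compute $\hat g=P_\ell\mathbb F_y/P_\ell\mathbb F_1$. Let $A$ consist of the leading $D$ eigenvectors of $\int_{|x|\le2}\nabla\hat g\,\nabla\hat g^{\mathrm T}\mathrm dx$.

*Step 2* (refinement): given $A$, proceed as follows.

(a) Put $\hat\psi(u)=A^{\mathrm T}\nabla\hat g(Au)$. From a new batch compute $\hat f_q=P_\ell\mathbb F_q$.

(b) From $k+1$ new batches, estimate each integral (2.4) by

$$\hat T=\sum_{\lambda_0\prod_{i=1}^k\lambda_i\nu_i\le\Lambda}\ \int\Psi\ \Delta_{\lambda_0}\big(\mathbb F^{(0)}_{q_0}-\hat f_{q_0}\big)\prod_{i=1}^k\Delta_{\lambda_i}\Delta'_{\nu_i}\big(\mathbb F^{(i)}_{q_i}-\hat f_{q_i}\big)\,\mathrm du. \tag{2.6}$$

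Add these estimates to obtain $\hat\Xi$.

(c) Let $\mathbb E_n$ denote the average over a new batch. Solve

$$\mathbb E_n\{w\,(V-\hat\mu)(V-\hat\mu)^{\mathrm T}\hat\Theta\,\hat\psi\hat\psi^{\mathrm T}\}=\mathbb E_n\{w\,(V-\hat\mu)(y-\hat G)\hat\psi^{\mathrm T}\}-\hat\Xi \tag{2.7}$$

for $\hat\Theta$. Replace $A$ by an orthonormal basis for the columns of $A+A_\perp\hat\Theta$.

*Step 3* (output): perform step 2 $J$ times. Perform it once more, with $\mathbb E_n$ taken over the main block, and call the resulting space $\hat S$.

If any quantity is undefined, $\hat S$ may be chosen arbitrarily. The innovation density is not used.

For a set $\mathcal S$ of $D$-dimensional spaces, let $\mathcal P(\mathcal S)$ be the class of models (1.1) that satisfy conditions 1–4 and have $S\in\mathcal S$.

*Theorem 1.* Let $s>1$, let $\mathcal S$ be a compact set of spaces with overlap at most $r$, and let $d=\max(r,2D/3)$.

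(a) For some constant $C$, uniformly over $\mathcal P(\mathcal S)$,

$$m(\hat S,S)=O_P\{n^{-1/2}+n^{-4s/(4s+d)}\log^C(n)\}.$$

(b) Suppose that $d<4s$ and fix a model in $\mathcal P(\mathcal S)$. Complete $B_0$ to an orthogonal matrix $(B_0,B_1)$, and define $U$, $V$ and $\Sigma$ from this matrix. Put $\mathcal I_w(\Theta)=E\{w(U)\Sigma(U)\Theta\nabla g(U)\nabla g(U)^{\mathrm T}\}$. Then

$$B_1^{\mathrm T}\Pi_{\hat S}B_0=\mathcal I_w^{-1}\Big[\frac1n\sum_{t=1}^n\varepsilon_t\,w(U_t)\{V_t-E(V_t|U_t)\}\nabla g(U_t)^{\mathrm T}\Big]+o_P(n^{-1/2}).$$

Consequently $n^{1/2}B_1^{\mathrm T}\Pi_{\hat S}B_0$ is asymptotically normal with mean 0 and covariance $\sigma^2\mathcal I_w^{-1}\mathcal I_{w^2}\mathcal I_w^{-1}$, where $\sigma^2=\operatorname{var}(\varepsilon_t)$.

As $w$ increases to 1, this covariance tends to $\sigma^2\mathcal I_1^{-1}$. That is the form taken by the efficiency bound for independent homoscedastic data (Ma and Zhu, 2014).

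The dimension need not be known. The proof shows that, with probability tending to 1, exactly $D$ eigenvalues of the matrix in step 1 exceed $1/\log(n)$.

## 3. Limits on the rate of consistency

*Theorem 2.* Let $s>1$, let the innovations be standard normal and let the constant $c_0$ of condition 4 be sufficiently small. Let $\mathcal N$ be any neighbourhood of any $D$-dimensional space $S_0$, and put $r=r(S_0)$. If $r>4s$, then

$$\liminf_{n\to\infty}\ \inf_{\hat S}\ \sup_{\mathcal P(\mathcal N)}P\{m(\hat S,S)\ge n^{-4s/(4s+r)}\log^{-4}(n)\}\ \ge\ \tfrac12 .$$

For every value of $r$, the corresponding lower limit with the threshold $n^{-1/2}/3$ is positive.

The mechanism is peculiar to time series. Suppose that the link contains a small, rapidly oscillating function of $r$ indices. The observer sees its values only as extra noise. If the same function is used again $j$ steps later, this noise is serially correlated, and $y_{t-j}$ acquires predictive power that the true link does not give it. We arrange this effect so that it reproduces a tilt of the EDR space towards lag $j$.

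Say that a set $\mathcal S$ has *minimax exponent* $\rho$ if, for some $C$, an estimator has error $O_P\{n^{-\rho}\log^C(n)\}$ uniformly over $\mathcal P(\mathcal S)$ and no estimator has error $O_P\{n^{-\rho}\log^{-C}(n)\}$ uniformly.

*Theorem 3.* Suppose that $s>1$, that the innovations are standard normal and that $c_0$ is sufficiently small.

(a) The set of all $D$-dimensional spaces has minimax exponent $\rho(D-1)$. Uniform root $n$ estimation is possible if $D<4s+1$ and impossible if $D>4s+1$.

(b) If $r(S_0)\ge2D/3$ or $D\le6s$, then every sufficiently small neighbourhood of $S_0$ has minimax exponent $\rho\{r(S_0)\}$.

(c) If $2D-p-1>4s$, then there is no non-empty open set of spaces on which root $n$ estimation is uniformly possible.

Part (c) shows that the obstruction is not confined to exceptional spaces.

## 4. Links with other methods

Step 1 is a version of the outer product of gradients method of Xia *et al.* (2002). Step 2 follows them, and Hristache *et al.* (2001), in smoothing only along the current indices. The left-hand side of equation (2.2) is the usual doubly centred score; see Ma and Zhu (2014).

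Exponents of the form $4s/(4s+d)$ are familiar from integral functionals of a $d$-dimensional density (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). Expanding a bias in products of errors, estimating each product without bias and truncating on a hyperbolic set of frequencies are ideas from the theory of higher order influence functions (Robins *et al.*, 2008, 2017). That theory needs some smoothness of the design, and the need is real. For variance estimation under a design that is merely bounded above and below, Aronow and Lopatto (2026) showed that the exponent is strictly smaller when $s>1$ and $d>4s$.

The new ingredient in our upper bound is lemma 3, which derives a mixed smoothness of the design from the dynamics. The operators $Q_\nu$ exploit it to reduce the dimension in the exponent from $D$ to $\max(r,2D/3)$.

Lower bounds that use random rough functions are also well established (Robins *et al.*, 2009). In particular, Wang *et al.* (2008) used a rough mean to imitate extra variance. Our construction instead imitates serial correlation. Its base model is a functional coefficient autoregression in the sense of Chen and Tsay (1993).

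## 5. Examples

In these examples, statements about exact exponents refer to the setting of theorem 3.

### 5.1. Three derivatives

Take $s=3$, as in Xia *et al.* (2002). Their exponent $\min\{1/2,3/(D+4)\}$ is replaced by $\min\{1/2,12/(D+11)\}$, with no assumption on the covariate density. The local exponent is determined at every space for $D\le18$. Their time series model (4.4) satisfies our conditions for suitable constants.

### 5.2. Subset autoregressions

If $S_0$ is spanned by a set of lags, then $r(S_0)$ is the largest number of pairs of these lags that share a common difference. Take $s=2$, $D=11$ and $p=37$.

The lags $1,\dots,11$ have overlap 10, so the local exponent is $4/9$. The lags $1,2,3,12,13,14,24,25,26,36,37$ have overlap 7, so the root $n$ rate is attained. The two models have the same order, dimension and smoothness, and differ only in the positions of the lags.

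### 5.3. Generic spaces

Take $s=2$ and $D=12$. By lemma 1 and theorem 3(b), the local exponent at almost every space is $4/9$ when $p=13$, $8/17$ when $p=14$ and $1/2$ when $p\ge15$.

## 6. Conclusions

Under our conditions, with Gaussian innovations, the minimax exponent for the EDR space of an autoregression is $\min\{1/2,4s/(4s+D-1)\}$. In the range covered by theorem 3(b), the local exponent is obtained by replacing $D-1$ with the overlap.

Several questions remain. When $r<2D/3$ and $D>6s$, we know only that the local exponent lies between $\rho(2D/3)$ and $\rho(r)$. We have not determined the logarithmic factors, nor whether the exact root $n$ rate holds at $D=4s+1$. Conditional heteroscedasticity and exogenous covariates are not covered. Finally, the estimator was built to establish a rate, and we make no claim about its behaviour in small samples.

## Appendix A

### A.1. Assumptions and remarks

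We fix $p$, $D$, $s>1$, a density $\phi$, and constants $\kappa\in(0,1)$, $C_0>0$ and $c_0>0$.

*Condition 1*: the $\varepsilon_t$ are independent of each other and of the past of the series. Their density $\phi$ has mean 0 and is positive and infinitely differentiable. It and all its derivatives decrease faster than any power.

*Condition 2*: the series is stationary, and $|\tilde g(x)|\le\kappa\|x\|_\infty+C_0$ for all $x$.

*Condition 3*: for every $u$, the $C^s$-norm of $g$ on the unit ball centred at $u$ is at most $C_0(1+|u|)$. This norm bounds the derivatives of order less than $s$, and the Hölder constant of exponent $s-\lceil s\rceil+1$ of those of order $\lceil s\rceil-1$.

*Condition 4*: the smallest eigenvalue of $\int_{|u|\le1}\nabla g\nabla g^{\mathrm T}\mathrm du$ is at least $c_0$.

Condition 2 is a standard stability condition; compare Chan and Tong (1985). Condition 4 says that all $D$ indices are needed. Below, $c$ and $C$ are positive constants that do not depend on $n$ or on the member of the class.

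### A.2. Preliminaries

*Proof of lemma 1.* Since $S+LS\subset\mathbb R^{p+1}$, we have $r(S)\ge2D-p-1$. A member of $S$ whose first non-zero co-ordinate is as early as possible cannot lie in $L^jS$, so $r(S)\le D-1$. The span of $e_1,\dots,e_D$ attains this value with $j=1$.

The set $\{S:r(S)\le r\}$ is defined by lower bounds on finitely many ranks, so it is open with an algebraic complement. It remains to exhibit one space that attains the lower value.

Identify $\mathbb R^p$ with the polynomials $P(z)$ of degree less than $p$, so that $L$ is multiplication by $z$. Take any $D$-dimensional subspace $S$ of

$$\{P:P(2i-1)=P(2i),\ i=1,\dots,p-D\}.$$

If $P$ and $z^jP$ both belong to $S$, then $P$ has degree less than $p-j$ and vanishes at $1,\dots,2(p-D)$. Hence $\dim(S\cap L^jS)\le\max(2D-p-j,0)$. ∎

*Lemma 2.* Under conditions 1–3, the following hold uniformly over the class.

(a) All moments of $X_t$ are bounded, both under stationarity and when the series starts from 0. The $k$-step law from a state $x$ is within $C(1+|x|)\vartheta^k$ of the stationary law in total variation, for some $\vartheta<1$. Thus the series is absolutely regular with geometric coefficients.

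(b) The density of $X$ is continuous, is bounded below on each ball, and is at most $C_k(1+|x|)^{-k}$ for every $k$.

*Proof.* Iterating condition 2 gives

$$\|X_{t+p}\|_\infty\le\kappa\|X_t\|_\infty+\sum_{i=0}^{p-1}(C_0+|\varepsilon_{t+i}|).$$

The $p$-step transition density is a product of values of $\phi$, so it is uniformly bounded below on compact sets.

We use Harris's theorem in the form given by Hairer and Mattingly (2011). Suppose that a kernel $P$ satisfies $Pv\le\kappa v+K$ for some $v\ge0$, and is minorized by a fixed measure on $\{v\le R_0\}$ for some $R_0>2K/(1-\kappa)$. Then it has a unique invariant law, to which it converges geometrically in total variation weighted by $1+v$. The constants depend only on those in the hypotheses.

Apply this to the $p$-step kernel with $v(x)=\|x\|_\infty$. The moment bounds follow from Minkowski's inequality and passage to the limit. This proves (a).

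Given $z=X_{t-2p}$, the vector $x=(y_{t-1},\dots,y_{t-2p})$ has the density

$$H(x)=\prod_{j=1}^{2p}\phi\{x_j-\tilde g(x^{(j)})\}, \tag{A.1}$$

where $x$ is continued by $z$ in forming $x^{(j)}$. Let $g_1,\dots,g_{2p}$ be any functions bounded by $C(1+|\cdot|)$. Induction downwards on $j$ shows that

$$1+|x|\le C(1+|z|)\prod_j\{1+|x_j-g_j(x^{(j)})|\}.$$

So any product $\prod_j\phi^{(i_j)}\{x_j-g_j(x^{(j)})\}$, multiplied by a fixed power of $1+|x|+|z|$, is bounded in absolute value by

$$C_k(1+|z|)^{k'}(1+|x|)^{-k} \tag{A.2}$$

for every $k$ and a suitable $k'$. We call such a bound an *envelope*. Integrating over $z$ and the last $p$ co-ordinates of $x$ gives the continuity and the upper bound in (b). The lower bound holds because $P(|z|\le C)\ge\frac12$ and $H\ge c$ on compact sets. ∎

It follows that, for $|u|\le R+1$ and uniformly in $A$, we have $c\le f_1(u)\le C$, the eigenvalues of $\Sigma(u)$ are at least $c$, and all conditional moments of $X$ and $y$ given $U=u$ are bounded.

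### A.3. The smoothness of the design

Let $\delta$ be the distance between $S$ and the span of $A$. The operators of Section 2.3 are built from convolutions with finite measures of bounded total mass, so they are uniformly bounded in the supremum norm.

The kernel of $P_\nu^{(j)}$ is a Schwartz function on $E_j$ whose moments of positive order vanish. By Taylor's theorem, for every integer $M$,

$$\|(I-P_\nu^{(j)})f\|_\infty\le C_M\,\nu^{-M}\sup_{e\in E_j,\,|e|=1}\|\partial_e^Mf\|_\infty. \tag{A.3}$$

The same holds for $P_\lambda$, with $e$ ranging over all unit vectors.

*Lemma 3.* Consider a model in $\mathcal P(\mathcal S)$, with $\mathcal S$ as in theorem 1, and let $\delta$ be sufficiently small. There are continuous functions $f_q^*$ such that $\|\chi f_q-f_q^*\|_\infty\le C\delta$ and

$$\|\Delta_\lambda f_q^*\|_\infty\le C\lambda^{-s}\qquad\text{for all }q, \tag{A.4}$$

$$\|\Delta_\lambda\Delta_\nu'f_q^*\|_\infty\le C(\lambda\nu)^{-s}\qquad\text{for }q\ne y. \tag{A.5}$$

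When $U=X$, bound (A.4) holds for $\chi f_1$ and $\chi f_y$ themselves.

*Proof.* For a function $H_0(x;z)$ with an envelope, let $[H_0](u)$ be its integral over the affine space $\{x:A^{\mathrm T}x^{(0)}=u\}$, averaged over the stationary law of $z$. Then $f_q=[qH]$ for $q\ne y$, and $f_y=[\tilde g(x^{(0)})H]$.

Translation by $b\in\mathbb R^{2p}$ carries the affine space over $u$ onto that over $u+A^{\mathrm T}b^{(0)}$. Therefore, whenever the derivatives have envelopes,

$$\partial_e[H_0]=[\partial_bH_0],\qquad e=A^{\mathrm T}b^{(0)}. \tag{A.6}$$

Let $H^*$ be the product (A.1) with $G(A^{\mathrm T}\cdot)$ in place of $\tilde g$. Put $f_q^*=\chi[qH^*]$ for $q\neq y$, and $f_y^*=Gf_1^*$. By equation (2.1),

$$|\tilde g(x)-G(A^{\mathrm T}x)|\le C\delta(1+|x|)^2 .$$

With bound (A.2), this gives $\|\chi f_q-f_q^*\|_\infty\le C\delta$.

Next we split each factor of $H^*$ by scale. Let $G_\lambda$ be the convolution of $G$, at bandwidth $1/\lambda$, with a smooth compactly supported kernel of integral 1 whose moments of orders $1,\dots,\lceil s\rceil$ vanish. By condition 3, for $\lambda \ge 1$ and $\lambda\ge2$ respectively,

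$$|\partial^\alpha G_\lambda(u)|\le C_\alpha(1+|u|)\lambda^{|\alpha|},\qquad|\partial^\alpha(G_\lambda-G_{\lambda/2})(u)|\le C_\alpha(1+|u|)\lambda^{|\alpha|-s}.$$

Put $\phi_j^\lambda=\phi\{x_j-G_\lambda(A^{\mathrm T}x^{(j)})\}$ and $\phi_j^{1/2}=0$. Summing over dyadic values,

$$H^*=\sum_{\lambda_1,\dots,\lambda_{2p}}\ \prod_{j=1}^{2p}\big(\phi_j^{\lambda_j}-\phi_j^{\lambda_j/2}\big).$$

For $\lambda_j\ge2$, the $j$th factor equals

$$-(G_{\lambda_j}-G_{\lambda_j/2})\int_0^1\phi'\{x_j-vG_{\lambda_j}-(1-v)G_{\lambda_j/2}\}\,\mathrm dv .$$

So each product is bounded by $\prod_j\lambda_j^{-s}$ times an envelope. A derivative along a bounded vector $b$ that falls on the $j$th factor costs at most $C\lambda_j$. It costs only $C$ if $A^{\mathrm T}b^{(j)}=0$, because it then acts on $x_j$ alone.

Fix one product. Let $\lambda'=\lambda_{j^*}$ be the largest of the $\lambda_j$, let $\nu'$ be the second largest, and let $f$ be the contribution of this product to $f_q^*$, where $q\ne y$. Write $\varpi=\prod_j\lambda_j^{-s}$. Taking $b=(Ae,0)$ in equation (A.6) gives

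$$\|f\|_\infty\le C\varpi,\qquad\|\partial_e^Mf\|_\infty\le C\varpi\lambda'^M\quad\text{for all unit vectors }e.$$

Suppose that $j^*<p$. When $A$ spans a space $S'$, the map (2.5) has rank $D-\dim(S'\cap L^{j}S')$. Its singular values depend continuously on $S'$. By compactness, the $(D-r)$th singular value is bounded below on a neighbourhood of $\mathcal S$. Hence each unit vector $e\in E_{j^*}$ equals $A^{\mathrm T}b^{(0)}$ for some $b$ with $|b|\le C$ and $A^{\mathrm T}b^{(j^*)}=0$. It follows that

$$\|\partial_e^Mf\|_\infty\le C\varpi\nu'^M\qquad\text{for unit }e\in E_{j^*}.$$

If $j^*\ge p$, then $b=(Ae,0)$ already has $b^{(j^*)}=0$. The same bound then holds in every direction, and in particular along $E_1$.

For $\nu\ge2$, the operator $\Delta_\nu'$ is a difference of two operators that contain $I-P^{(j)}_{\nu/2}$ and $I-P^{(j)}_\nu$ respectively as factors, for every $j$. Inequality (A.3) therefore yields

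$$\|\Delta_\lambda\Delta'_\nu f\|_\infty\le C\varpi\min\Big(1,\frac{\lambda'}\lambda,\frac{\nu'}\nu\Big)^M\le C\varpi\min\Big(1,\frac{\lambda'}\lambda\Big)^{M/2}\min\Big(1,\frac{\nu'}\nu\Big)^{M/2}.$$

Take $M>2s$ and sum the geometric series. The sum over $\lambda'$ contributes $C\lambda^{-s}$, that over $\nu'$ contributes $C\nu^{-s}$, and each remaining sum contributes $C$. This proves bound (A.5).

Bound (A.4) follows in the same way without $\Delta'_\nu$. For $q=y$, include the scale decomposition of $G$ as one more factor. When $U=X$, use $A=I_p$ and $G=\tilde g$, so that $H^*=H$. ∎

### A.4. Estimation of the products

*Lemma 4.* Hold $A$ and the pilots fixed, and let the batches in expression (2.6) be independent random samples from the stationary law. Suppose that $\|\Psi\|_\infty\le C$, $\|F_q\|_\infty\le C\gamma$ and $\delta\le C\gamma$. Suppose also that each $F_q$ is uniformly within $C\delta$ of a continuous function $F_q^*$ that satisfies bounds (A.4) and (A.5). Then

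$$\{E(\hat T-T)^2\}^{1/2}\le C\big(\gamma\delta+\gamma N^{-1/2}+N^{-4s/(4s+d)}\big)\log^{2k+1}(n).$$

*Proof.* The sum (2.6) has $O\{\log^{2k+1}(n)\}$ terms.

*Bias.* By independence, $E\hat T$ is the same sum with $F_{q_i}$ in place of $\mathbb F^{(i)}_{q_i}-\hat f_{q_i}$. Replace the $F_{q_i}$ by the $F_{q_i}^*$ one at a time, in this sum and in $T$. Every product has at least two factors, so the total change is $O\{\gamma\delta\log^{2k+1}(n)\}$.

After this replacement, the unrestricted sum converges absolutely to the integral. The omitted terms total at most

$$C\sum_{\lambda_0\prod\lambda_i\nu_i>\Lambda}\Big(\lambda_0\prod_i\lambda_i\nu_i\Big)^{-s}\le C\Lambda^{-s}\log^{2k}(n),$$

and $\Lambda^{-s}=N^{-4s/(4s+d)}$.

*Variance.* Fix one term of the sum, and write each of its $k+1$ factors as its mean plus a centred part. For a non-empty set $\mathcal J\subset\{0,\dots,k\}$, consider the contribution in which exactly the factors in $\mathcal J$ are centred. Let $\Psi_{\mathcal J}$ be $\Psi$ times the means of the other factors.

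For every trigonometric polynomial $f$ we have $\operatorname{var}(\int f\,\mathrm d\mathbb F_q)\le C\|f\|_2^2/N$. Thus the empirical Fourier coefficients of a batch have a covariance matrix of norm at most $C/N$. The batches are independent and the multipliers are bounded, so the second moment of the contribution is at most

$$CN^{-|\mathcal J|}\sum_{(\xi_i)_{i\in\mathcal J}}\Big|\widehat{\Psi_{\mathcal J}}\Big(\sum_{i\in\mathcal J}\xi_i\Big)\Big|^2\le CN^{-|\mathcal J|}\,\|\Psi_{\mathcal J}\|_2^2\,\mathcal M . \tag{A.7}$$

Here $\xi_i$ runs over the support of the $i$th multiplier, and $\mathcal M$ is the largest number of such tuples that have a common sum.

If $|\mathcal J|=1$, then $\mathcal M\le1$ and $\|\Psi_{\mathcal J}\|_2\le C\gamma$. The bound is then $C\gamma^2/N$.

Now let $|\mathcal J|\ge2$. The multiplier of $\Delta_\nu'$ vanishes unless $|\Pi_{E_j}\xi|\le2\nu$ for some $j$. The number of such lattice points in any ball of radius $\varrho\ge1$ is at most

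$$C\varrho^{\,r}\min(\varrho,\nu)^{D-r}\le C\varrho^{\,d}\nu^{D-d}\le C\varrho^{\,d}\nu^{d/2}. \tag{A.8}$$

The last inequality uses $d\ge2D/3$. Order the $\lambda_i$, $i\in\mathcal J$, as $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$, and let $i^*$ be an index of the largest. We claim that

$$\mathcal M\le C\prod_{l\ge2}\lambda_{(l)}^d\prod_{i\in\mathcal J\setminus\{0\}}\nu_i^{d/2}. \tag{A.9}$$

If $0\notin\mathcal J$ or $i^*=0$, then $\xi_{i^*}$ is determined by the other frequencies. Each of these is counted by bound (A.8) with $\varrho=2\lambda_i$.

Otherwise, first choose the $\xi_i$ with $i\notin\{0,i^*\}$ in the same way. Since $|\xi_0|\le2\lambda_0$, the frequency $\xi_{i^*}$ is then confined to a ball of radius $2\lambda_0$. It has at most $C\lambda_0^d\nu_{i^*}^{d/2}$ possible values, and it determines $\xi_0$. This proves claim (A.9).

The truncation in expression (2.6) implies that

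$$\lambda_{(2)}^2\prod_{l\ge3}\lambda_{(l)}\prod_i\nu_i\le\Lambda,\qquad\lambda_{(l)}\le\Lambda^{1/3}\quad(l\ge3).$$

Since $\Lambda^{d/2}\le N^2$, we obtain

$$\mathcal M\le C\Lambda^{d/2}\prod_{l\ge3}\lambda_{(l)}^{d/2}\le C\Lambda^{d/2}N^{2(|\mathcal J|-2)/3}.$$

So expression (A.7) is at most $C\Lambda^{d/2}/N^2=CN^{-8s/(4s+d)}$. Minkowski's inequality completes the proof. ∎

### A.5. Proof of theorem 1

By lemma 2(a), the joint law of the retained pairs and the main block is within $Cn\vartheta^{\log^2(n)}=o(1)$ in total variation of the product of their marginal laws. We may therefore treat them as independent. All orders in probability are uniform until the proof of part (b).

*The pilots.* Write $\hat f_q=P_\ell(\chi f_q)+\eta_q$. The error $\eta_q$ has $O(\ell^p)$ non-zero Fourier coefficients, each with standard deviation $O(N^{-1/2})$. Since $\ell^{p+2s}N^{-1/2}\to0$, we have $\|\eta_q\|_\infty\le\ell^{-2s}$ with probability tending to 1. We work on this event at each of the finitely many stages.

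In step 1, bound (A.4) and Bernstein's inequality show that both pilots have $C^1$-error $O(\ell^{1-s})$. Hence $|\nabla\hat g-\nabla\tilde g|\le C\gamma$ on $|x|\le R$.

The matrix $\int_{|x|\le2}\nabla\tilde g\nabla\tilde g^{\mathrm T}\mathrm dx$ has range $S$. By condition 4, its $D$th eigenvalue is at least $c$. The usual perturbation bound for an eigenspace then shows that the initial value has $\delta\le C\gamma$.

*One refinement.* Suppose that $\delta\le C\gamma$, and condition on $A$ and the pilots. Put $F_q^*=(I-P_\ell)f_q^*-\eta_q$. By lemma 3,

$$\|F_q-F_q^*\|_\infty\le C\delta,\qquad\|F_q\|_\infty\le C\gamma .$$

The function $\Delta_\lambda\eta_q$ vanishes for $\lambda\ge4\ell$, and $\Delta_\lambda\Delta_\nu'=0$ for $\nu\ge4\lambda$. So $F_q^*$ satisfies bounds (A.4) and (A.5), and lemma 4 applies. The terms with $l\ge J$ in series (2.3) contribute $O(\gamma^J)=O(N^{-2})$. Hence

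$$\hat\Xi-\Xi=O_P\{(\gamma\delta+\gamma N^{-1/2}+N^{-4s/(4s+d)})\log^C(n)\}. \tag{A.10}$$

Let $\mu(u)=E(V|U=u)$ and define

$$\mathcal I_A(\Theta)=E\{w\,\Sigma\,\Theta\nabla G\nabla G^{\mathrm T}\},\qquad\mathsf a_A(X)=w(U)\{V-\mu(U)\}\nabla G(U)^{\mathrm T}.$$

On the support of $w$, the functions $\hat\mu-\mu$, $\hat G-G$ and $\hat\psi-\nabla G$ are all $O(\gamma)$. Also $\|\Theta\|\le C\delta$. By equation (2.1), Taylor's theorem and the bounds on conditional moments,

$$E\{w\operatorname{cov}(V,y|U)\hat\psi^{\mathrm T}\}=\mathcal I_A(\Theta)+O(\gamma\delta+\delta^{1+a}). \tag{A.11}$$

The operator $\mathcal I_A$ has a bounded inverse. Indeed $G(u)=g(B_0^{\mathrm T}Au)$, and $B_0^{\mathrm T}A$ is within $O(\delta)$ of an orthogonal matrix. For any matrix $\Theta'$, lemma 2 and condition 4 therefore give

$$\langle\Theta',\mathcal I_A(\Theta')\rangle\ge c\int_{|u|\le1}|\Theta'\nabla G|^2\,\mathrm du\ge c\|\Theta'\|^2 .$$

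Put $\hat{\mathsf a}=w(V-\hat\mu)\hat\psi^{\mathrm T}$. The summand on the right-hand side of equation (2.7) is

$$\varepsilon\,\mathsf a_A+\varepsilon(\hat{\mathsf a}-\mathsf a_A)+\{\tilde g(X)-\hat G(U)\}\hat{\mathsf a}.$$

The last two terms have $L^4$-norm $O(\gamma)$, so their centred average is $O_P(\gamma N^{-1/2})$. For the main block this follows from Davydov's inequality (Doukhan, 1994), which bounds the covariance at lag $k$ by a constant times the product of the $L^4$-norms and the square root of the mixing coefficient. In the same way, the operator on the left-hand side of equation (2.7) is $\mathcal I_A+O_P(\gamma)$.

Combining these facts with equations (2.2), (A.10) and (A.11), we find that

$$\hat\Theta-\Theta=\mathcal I_A^{-1}\,\mathbb E_n(\varepsilon\,\mathsf a_A)+O_P\{(\gamma^a\delta+\gamma N^{-1/2}+N^{-4s/(4s+d)})\log^C(n)\}. \tag{A.12}$$

The first term is an average of martingale differences. It is $O_P(N^{-1/2})$ for a batch and $O_P(n^{-1/2})$ for the main block.

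*Iteration.* The new value of $\delta$ is at most $C\|\hat\Theta-\Theta\|$. This is $o_P(\gamma)$, so the argument can be repeated. Since $\gamma^{aJ}\le N^{-2}$, after $J$ refinements

$$\delta=O_P\{N^{-1/2}+N^{-4s/(4s+d)}\log^C(n)\}.$$

Now $\gamma$ is a negative power of $N$. In the final refinement, the remainder in equation (A.12) is therefore

$$o_P(n^{-1/2})+O_P\{n^{-4s/(4s+d)}\log^C(n)\}.$$

This proves part (a).

If $d<4s$, the whole remainder is $o_P(n^{-1/2})$. Differentiating the projection with respect to $\Theta$ gives

$$\Pi_{\hat S}-\Pi_S=A_\perp(\hat\Theta-\Theta)A^{\mathrm T}+A(\hat\Theta-\Theta)^{\mathrm T}A_\perp^{\mathrm T}+o_P(n^{-1/2}).$$

Because $w$ is radial, $A_\perp\mathcal I_A^{-1}(\mathsf a_A)A^{\mathrm T}$ does not depend on the orthonormal bases chosen. We may thus suppose that $(A,A_\perp)\to(B_0,B_1)$ in probability. Lemma 2(b) and dominated convergence then give $\mathcal I_A\to\mathcal I_w$, and $\mathsf a_A\to\mathsf a_{B_0}$ in $L^2$.

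The main block omits only $o(n)$ time points, so the expansion in part (b) follows. The limit law is given by the central limit theorem for stationary, ergodic, square integrable martingale differences (Billingsley, 1961). ∎

### A.6. Two lemmas for the lower bound

*Lemma 5.* Let $1\le j<p$. Every neighbourhood of $S_0$ contains a space $S$ such that $e_j\notin S$ and $\dim(S\cap L^jS)\ge\dim(S_0\cap L^jS_0)$.

*Proof.* Identify $x\in\mathbb R^p$ with the $j$ polynomials

$$P_i(z)=\sum_{l=0}^{n_i}x_{i+lj}z^l,\qquad n_i=\lfloor(p-i)/j\rfloor,\quad i=1,\dots,j.$$

Then $L^j$ is multiplication by $z$, and $e_j=(0,\dots,0,1)$. Define two invertible linear maps of $\mathbb R^p$ by

$$(T_vP)_i=(1+vz)^{n_i}P_i\{z/(1+vz)\},\qquad(T'_\pi P)_i=P_i+\pi_iP_j .$$

Here $v$ is real, $\pi_j=0$ and, for $i<j$, $\pi_i$ is a polynomial of degree at most $n_i-n_j$. The inverses are $T_{-v}$ and $T'_{-\pi}$.

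If $P=zQ$ with $P,Q\in\mathbb R^p$, then

$$T'_\pi P=z\,T_\pi'Q,\qquad T_vP=z\,(T_vQ-vT_vP).$$

So neither map can reduce $\dim(S\cap L^jS)$.

As $(v,\pi)$ ranges over any neighbourhood of 0, the vectors

$$T'_\pi T_ve_j=(1+vz)^{n_j}(\pi_1,\dots,\pi_{j-1},1)$$

span $\mathbb R^p$. One of them therefore lies outside $S_0$, and we take $S=(T'_\pi T_v)^{-1}S_0$. ∎

For the next lemma let $r>4s$. Choose $h$ such that $1/h$ is an integer and $h\asymp n^{-2/(4s+r)}$, and put $\tau=h^s\log^{-3/2}(n)$. Then

$$nh^r\le Cn^{-c},\qquad n^2h^r\tau^4\log^2(n)\to0. \tag{A.13}$$

Let $\varphi_0$ be smooth, supported in $(-1,1)^r$ and such that $\sum_{i\in\mathbb Z^r}\varphi_0(z-i)^2=1$. Define the random field

$$W(z)=\sum_{i\in\mathbb Z^r}\zeta_i\,\varphi_0(z/h-i),$$

where the $\zeta_i$ have period $1/h$ in each co-ordinate and are independent standard normal variables within a period.

This field has variance 1. Its covariance $K(z,z')$ vanishes unless $z-z'$ is within $2h$ of $\mathbb Z^r$ in the maximum norm. With probability tending to 1 we have $\max|\zeta_i|\le\log(n)$, and then

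$$\|\tau W\|_{C^s}\le C\log^{-1/2}(n). \tag{A.14}$$

*Lemma 6.* Let $Z_t=B^{\mathrm T}X_t$, where $B$ is a fixed $p\times r$ matrix whose columns have their first non-zero entries, equal to 1, in distinct rows. Start from $y_t=0$ for $t\le0$. For $1\le t\le2n$ let

$$y_t=g_*(X_t)+\tau\{\alpha_1(X_t)W(Z_t)+\alpha_2(X_t)W(Z_{t-j})\}+\varepsilon_t .$$

Suppose that the $\varepsilon_t$ are standard normal, that $\alpha_1^2+\alpha_2^2\le\frac12$, and that $\alpha_2(X_t)=0$ for $t\le j$. Let $\bar P$ be the law of the path, averaged over $W$. Let $Q$ be its law when the values $W(Z_t)$ are replaced by independent standard normal variables $\omega_t$. Then the total variation distance between $\bar P$ and $Q$ tends to 0.

*Proof.* We first enlarge the data. Take independent standard normal variables $\eta_{t1},\eta_{t2},\eta_{t3}$. Put $O_{ti}=\tau W(Z_t)+\eta_{ti}$ for $i=1,2$, and generate

$$y_t=g_*(X_t)+\alpha_1O_{t1}+\alpha_2O_{t-j,2}+(1-\alpha_1^2-\alpha_2^2)^{1/2}\eta_{t3},$$

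with $\alpha_1$ and $\alpha_2$ evaluated at $X_t$. The three noise variables used at time $t$ have not entered any earlier $y$, so the path has law $\bar P$. With $\omega_t$ in place of $W(Z_t)$ it has law $Q$.

In both cases the path is the same function of the sequence $(O_{t1},O_{t2},\eta_{t3})$. It therefore suffices to compare the laws of this sequence, which we again call $\bar P$ and $Q$. Let $\mathcal F_t$ be its filtration. Then $Z_t$ is $\mathcal F_{t-1}$-measurable.

Only $o_t=(O_{t1}+O_{t2})/\sqrt2$ is informative, since $O_{t1}-O_{t2}$ and $\eta_{t3}$ are independent noise with the same law in both models. Put $v=2\tau^2$. Under $Q$, the $o_t$ are independent $N(0,1+v)$. Under $\bar P$, the Gaussian posterior for the $\zeta_i$ shows that $o_t$ given $\mathcal F_{t-1}$ is normal, with mean and variance

$$v\,k_t^{\mathrm T}(I+vK_t)^{-1}(o_{t'})_{t'<t},\qquad1+v-v^2k_t^{\mathrm T}(I+vK_t)^{-1}k_t . \tag{A.15}$$

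Here $k_t=(K(Z_t,Z_{t'}))_{t'<t}$ and $K_t=(K(Z_{t'},Z_{t''}))_{t',t''<t}$.

Call two distinct times *neighbours* if the difference of their $Z$-values is within $2h$ of $\mathbb Z^r$. We next bound the chance of this under $Q$. For $t>p$ and $t'<t$,

$$Q(Z_t-Z_{t'}\text{ is within }4h\text{ of }\mathbb Z^r\mid\mathcal F_{t-p-1})\le Ch^r. \tag{A.16}$$

To see this, let $l_i$ be the row of the first non-zero entry in column $i$ of $B$. The $i$th co-ordinate of $Z_t-Z_{t'}$ is $y_{t-l_i}$ plus an $\mathcal F_{t-l_i-1}$-measurable variable. Given $\mathcal F_{t-l_i-1}$, the variable $y_{t-l_i}$ is normal with variance at least $\frac12$, so its density modulo 1 is bounded. The $l_i$ are distinct, and successive conditioning gives bound (A.16).

Fix an integer $M$ and put $C_1=(M+1)(p+1)$. Let $\mathcal G_t\in\mathcal F_{t-1}$ be the event that

(i) among the times up to $t$, none has more than $C_1$ neighbours, and

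(ii) $|o_{t'}|\le\log(n)$ for all $t'<t$.

If some time has more than $C_1$ neighbours, then $M$ of them exceed $p$, are more than $p$ apart, and have $Z$-values pairwise within $4h$ modulo $\mathbb Z^r$. By bound (A.16), this has $Q$-probability at most $(2n)^M(Ch^r)^{M-1}$. By the first part of (A.13), this tends to 0 for large enough $M$. Gaussian tails deal with (ii), so $Q(\mathcal G_{2n})\to1$.

On $\mathcal G_t$, the absolute row sums of $vK_t$ are at most $\frac12$ for large $n$. Those of $(I+vK_t)^{-1}$ are then at most 2. In expression (A.15), the mean is $O\{v\log(n)\}$ and the variance differs from $1+v$ by $O(v^2)$. Both discrepancies vanish if $t$ has no earlier neighbour.

Let $P'$ use the transition of $\bar P$ at time $t$ on $\mathcal G_t$, and that of $Q$ otherwise. The chain rule for Kullback–Leibler divergence, bound (A.16) and the second part of (A.13) give

$$\mathrm{KL}(Q\,\|\,P')\le Cv^2\log^2(n)\,(p+n^2h^r)\to0.$$

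By Pinsker's inequality, $P'$ is within $o(1)$ of $Q$ in total variation. The events $\mathcal G_t$ decrease, so $P'$ and $\bar P$ agree on $\mathcal G_{2n}$. Their distance is therefore at most $P'(\mathcal G_{2n}^{\mathrm c})\to0$. ∎

### A.7. Proof of theorem 2

By lemma 2(a), the last $n+p$ values of a run of length $2n$ started from 0 are within $o(1)$ in total variation of a stationary sample, uniformly over the class. It is therefore enough to consider such runs.

For the parametric bound, let $g$ be a small smooth bump supported in the unit ball. Compare a basis $B_0$ of $S_0$ with the matrix obtained by rotating one of its columns out of $S_0$ through the angle $n^{-1/2}$. By the moment bounds, the Kullback–Leibler divergence between the two runs is bounded. The two-point inequality (Tsybakov (2009), theorem 2.2) gives the assertion.

Now let $r=r(S_0)>4s$, so that $D\ge6$. By lemma 5, the interior of $\mathcal N$ contains a space $S$ such that, for some $j<p$, we have $e_j\notin S$ and $\dim(S\cap L^jS)\ge r$.

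*The two spaces.* Choose a matrix $B_2$ of the form required in lemma 6 such that the columns of $B_2$ and of $L^jB_2$ lie in $S$. Choose a unit vector $\beta_1$ in the span of $B_2$. Let $S'\subset S$ have dimension $D-1$ and contain $\beta_1$ and $L^j\beta_1$. Let $\beta_2$ be a unit vector in $S$ orthogonal to $S'$. Put

$$\theta=\frac{\tau^2/2}{1+\tau^2/4},\qquad S_\theta=S'\oplus\operatorname{span}(\beta_2+\theta e_j).$$

Since $e_j\notin S$,

$$m(S,S_\theta)\asymp\theta\asymp n^{-4s/(4s+r)}\log^{-3}(n). \tag{A.17}$$

In particular $S_\theta\in\mathcal N$ for large $n$. Since $r\le D-1$, we may also choose a $p\times r$ matrix $B_3$ of the form in lemma 6 with its columns in $S'$.

*The two links.* By compactness, the distance of $L^j\beta_1$ from the line through $\beta_1$ is at least a constant $c_p\in(0,1]$ that depends only on $p$. So there is an $x^*\in S'$ with

$$|x^*|=\tfrac12,\qquad\beta_1^{\mathrm T}x^*=0,\qquad(L^j\beta_1)^{\mathrm T}x^*\ge c_p/2 .$$

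Let $\Gamma(x)$ be a small, fixed, non-zero smooth function of $|\Pi_{S'}x-x^*|^2$ that vanishes when $|\Pi_{S'}x-x^*|\ge c_p/8$, with $|\Gamma|\le\frac12$. Let $\alpha(x)$ be a smooth increasing function of $\beta_1^{\mathrm T}x$ that equals 0 up to $c_p/8$ and equals $\frac12$ from $c_p/4$ onwards.

Write $\Gamma_t=\Gamma(X_t)$ and $\alpha_t=\alpha(X_t)$. If $\Gamma_t\ne0$, then $\beta_1^{\mathrm T}X_t\le c_p/8$ and $\beta_1^{\mathrm T}X_{t-j}\ge3c_p/8$. Hence

$$\Gamma_t\ne0\quad\Longrightarrow\quad\alpha_t=0,\quad\alpha_{t-j}=\tfrac12,\quad\Gamma_{t-j}=0,\quad t>j. \tag{A.18}$$

Define two random regression functions by

$$\tilde g_0(x)=\Gamma(x)\,\beta_2^{\mathrm T}x+\tau\big[\alpha(x)W(B_2^{\mathrm T}x)+\Gamma(x)W\{(L^jB_2)^{\mathrm T}x\}\big],$$

$$\tilde g_1(x)=\Gamma(x)\,(\beta_2+\theta e_j)^{\mathrm T}x+\tau\Big\{\alpha(x)+\frac{\Gamma(x)}{(1+\tau^2/4)^{1/2}}\Big\}W(B_3^{\mathrm T}x).$$

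The first depends on $x$ only through $\Pi_Sx$, and the second only through $\Pi_{S_\theta}x$.

If $\Gamma$ is small enough, both satisfy the bounds in conditions 2 and 3 on the event (A.14), for large $n$. In suitable orthonormal co-ordinates $u=(u',u_D)$, both links converge in $C^1$ on the unit ball to $\Gamma(u')u_D$.

The partial derivatives of this limit are linearly independent on the unit ball. A linear relation between them would have the form $u_D\,\partial_e\Gamma+b\,\Gamma=0$. This forces $b=0$ and $\partial_e\Gamma=0$, and then $e=0$ because $\Gamma$ has compact support in $u'$.

So condition 4 holds once $c_0$ is below a constant that depends only on $p$, $s$, $\kappa$ and $C_0$. Thus each random function gives a member of $\mathcal P(\mathcal N)$ with probability tending to 1.

*The limiting laws coincide.* Lemma 6 applies to both models. Let $Q_0$ and $Q_1$ be the corresponding laws with independent $\omega_t$. Under $Q_0$,

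$$y_t=\Gamma_t\,\beta_2^{\mathrm T}X_t+\tau\alpha_t\omega_t+\tau\Gamma_t\omega_{t-j}+\varepsilon_t .$$

If $\Gamma_t=0$, then $y_t$ given the past is $N(0,1+\tau^2\alpha_t^2)$.

If $\Gamma_t\ne0$, then implication (A.18) shows that $\omega_{t-j}$ has so far appeared only in the equation

$$y_{t-j}=\tau\omega_{t-j}/2+\varepsilon_{t-j},$$

which involves no other $\omega$. Its conditional law given $y_1,\dots,y_{t-1}$ is therefore

$$N\Big(\frac{\tau y_{t-j}/2}{1+\tau^2/4},\ \frac1{1+\tau^2/4}\Big).$$

In both cases, $y_t$ given the past has the law

$$N\Big\{\Gamma_t(\beta_2+\theta e_j)^{\mathrm T}X_t,\ \ 1+\tau^2\alpha_t^2+\frac{\tau^2\Gamma_t^2}{1+\tau^2/4}\Big\}.$$

Since $\alpha_t\Gamma_t=0$, this is also the transition law under $Q_1$. Hence $Q_0=Q_1$.

*Conclusion.* By lemma 6, the mixture laws under $\tilde g_0$ and $\tilde g_1$ are within $o(1)$ of each other in total variation. This remains true when the priors are conditioned on $\max|\zeta_i|\le\log(n)$. Every test between $S$ and $S_\theta$ therefore has average error probability at least $\frac12-o(1)$.

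An estimator defines a test by selecting the nearer of the two spaces. Whenever that test is wrong, the error of the estimator is at least $m(S,S_\theta)/2$. Relation (A.17) now gives the theorem. ∎

### A.8. Proof of theorem 3

For part (a), apply theorem 1 to the whole Grassmannian with $r=D-1$. If $D\ge3$ then $d=D-1$, and if $D\le2$ then $d<4s$. Apply theorem 2 at the span of $e_1,\dots,e_D$.

For part (b), lemma 1 provides a compact neighbourhood of $S_0$ on which the overlap is at most $r=r(S_0)$. If $r\ge2D/3$, then $d=r$. If $r<2D/3$ and $D\le6s$, then $\rho(d)=\rho(r)=\frac12$. In either case the exponents in theorems 1 and 2 agree.

Part (c) follows from theorem 2, because every space has overlap at least $2D-p-1$. ∎

## References

Aronow, P. M. and Lopatto, P. (2026) Nearly-minimax variance estimation under rough random design. *Preprint* arXiv:2607.13170.

Bickel, P. J. and Ritov, Y. (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā* A, **50**, 381–393.

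Billingsley, P. (1961) The Lindeberg–Lévy theorem for martingales. *Proc. Am. Math. Soc.*, **12**, 788–792.

Birgé, L. and Massart, P. (1995) Estimation of integral functionals of a density. *Ann. Statist.*, **23**, 11–29.

Chan, K. S. and Tong, H. (1985) On the use of the deterministic Lyapunov function for the ergodicity of stochastic difference equations. *Adv. Appl. Probab.*, **17**, 666–678.

Chen, R. and Tsay, R. S. (1993) Functional-coefficient autoregressive models. *J. Am. Statist. Ass.*, **88**, 298–308.

Cook, R. D. and Li, B. (2002) Dimension reduction for conditional mean in regression. *Ann. Statist.*, **30**, 455–474.

Dalalyan, A. S., Juditsky, A. and Spokoiny, V. (2008) A new algorithm for estimating the effective dimension-reduction subspace. *J. Mach. Learn. Res.*, **9**, 1647–1678.

Doukhan, P. (1994) *Mixing: Properties and Examples*. New York: Springer.

Hairer, M. and Mattingly, J. C. (2011) Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pp. 109–117. Basel: Birkhäuser.

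Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001) Structure adaptive approach for dimension reduction. *Ann. Statist.*, **29**, 1537–1566.

Kerkyacharian, G. and Picard, D. (1996) Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, **24**, 485–507.

Li, K. C. (1991) Sliced inverse regression for dimension reduction (with discussion). *J. Am. Statist. Ass.*, **86**, 316–342.

Ma, Y. and Zhu, L. (2014) On estimation efficiency of the central mean subspace. *J. R. Statist. Soc.* B, **76**, 885–901.

Park, J.-H., Sriram, T. N. and Yin, X. (2009) Central mean subspace in time series. *J. Comput. Graph. Statist.*, **18**, 717–730.

Park, J.-H., Sriram, T. N. and Yin, X. (2010) Dimension reduction in time series. *Statist. Sin.*, **20**, 747–770.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017) Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.*, **45**, 1951–1987.

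Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pp. 335–421. Beachwood: Institute of Mathematical Statistics.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric minimax rates. *Electron. J. Statist.*, **3**, 1305–1321.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008) Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, **36**, 646–664.

Xia, Y. (2007) A constructive approach to the estimation of dimension reduction directions. *Ann. Statist.*, **35**, 2654–2690.

Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002) An adaptive estimation of dimension reduction space (with discussion). *J. R. Statist. Soc.* B, **64**, 363–410.

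Yuan, G., Xu, M., Kpotufe, S. and Hsu, D. (2023) Efficient estimation of the central mean subspace via smoothed gradient outer products. *Preprint* arXiv:2312.15469.
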